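# Sharp Exponents for the Trade-off Between Sensitivity and Accuracy of Resilient Convex Combinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a Lipschitz rule can compute the $(\gamma,\alpha)$-resilient convex combination of Wang, Mou and Sundaram. An agent holds $d$ states in $\mathbb R^n$, $n\ge2$, of which at most $\kappa$ are Byzantine. It must combine the normal states with at least $\gamma\ge2$ weights no smaller than $\alpha$. Let $h_k$ be the largest product of $k$ positive integers with sum $n+k$, and suppose $\alpha\le1/((n+1)d)$. We prove that if $h_k\kappa\le d-\gamma<h_{k+1}\kappa$ with $1\le k<n$, then the least relative error of an $L$-Lipschitz rule has exact order $L^{-k}$ as $L\to\infty$. The upper bound comes from a selection principle that interpolates between Helly's theorem and the Fefferman–Shvartsman finiteness principle. Under network redundancy and a linear error bound on the constraints, the resulting rules achieve exact constrained consensus exponentially fast once $L$ is large enough. Efficient computation of the rules is not addressed.

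**Index Terms.** Resilient convex combination; constrained consensus; Lipschitz selection; lower bounds.

## I. Introduction

In a consensus algorithm, agents coordinate by repeatedly averaging the states of their neighbors. Local convex constraints are handled by projecting after each average [2]. A fixed average is insensitive to small errors in the received states, but one Byzantine neighbor can move it anywhere.

Resilient algorithms replace the average by a point that lies in the convex hull of the normal states, whichever neighbors are Byzantine. Such a point is found by intersecting convex hulls, and the intersection can move far when the inputs barely change. Round-off and measurement errors are then strongly amplified. This raises a quantitative question: if the amplification is limited to a factor $L$, how close to a resilient combination can an agent stay?

*Literature review:* Scalar states can be protected by discarding extreme values [3]. For vector states, the usual tools are Helly's and Tverberg's theorems and centerpoints [4]–[6]. To treat constraints, Wang, Mou and Sundaram [1] introduced the $(\gamma,\alpha)$-resilient convex combination, in which at least $\gamma$ normal states receive weight at least $\alpha$. They obtained $\gamma=d-(n+1)\kappa$. Their device was adapted to optimization in [7], and a distance-based filter for constrained consensus on complete graphs was analyzed in [8]. The works [9]–[11] allow outputs outside the normal hull in order to tolerate more Byzantine agents. Trade-offs between stability and accuracy are familiar in mobile facility location [12]. We know of no earlier determination of this trade-off for resilient combinations.

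The closest mathematical work concerns Lipschitz selections. Fefferman and Shvartsman [13] proved that, for compact convex sets in $\mathbb R^n$, the existence of a Lipschitz selection can be tested on $2^n$ sets at a time. The number $2^n$ is optimal [14]. At the parameters of [1], only $n+1$ sets at a time are guaranteed to pass this test. We therefore need to know what survives between $n+1$ and $2^n$.

*Statement of Contributions:* Let $n\ge2$, $\gamma\ge2$ and $\alpha\le1/((n+1)d)$.

1. We find the exact exponent of the trade-off for $(n+1)\kappa\le d-\gamma<2^n\kappa$ (Theorem 1). It is always an integer, and it increases by one at each of the thresholds $h_2\kappa,\dots,h_{n-1}\kappa$. At the parameters of [1] and for large $L$, the optimal error is $(\alpha\min\{\gamma,\kappa\})^2/L$, up to factors depending only on $n$.
2. We prove a sharp graded selection principle (Theorem 2). Testing $h_k$ sets at a time yields an $O(L)$-Lipschitz map with relative error $O(L^{-k})$.
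3. Under network redundancy and a linear error bound, we show that a sufficiently small error does not prevent exact constrained consensus (Theorem 3).

Section II formulates the problem, and Section III proves the trade-off. Section IV treats consensus. Section V gives examples, and Section VI concludes. Two lemmas are proved in the Appendix.

*Notations:* The Euclidean norm is $|\cdot|$, the closed unit ball is $\mathbb B$, and $\mathcal H$ denotes the convex hull. For a tuple of vectors, $\|x\|=\max_j|x_j|$. An empty maximum is $0$. For weights $w$ and an index set $\mathcal A$, let $w(\mathcal A)=\sum_{j\in\mathcal A}w_j$. The constants $A_n$, $C_n$ and $L_n$ depend only on $n$. Throughout, $n\ge2$ and $\kappa\ge1$.

## II. Problem Formulation

### A. Constrained Consensus Under Attack

There are $m$ normal agents, which communicate over a directed graph $\mathbb G(t)$ with self-loops. Agent $i$ has a closed convex constraint set $\mathcal X_i\subseteq\mathbb R^n$ with projection $\mathcal P_i$, and $\mathcal X=\bigcap_i\mathcal X_i$ is nonempty. At each step, each agent also receives arbitrary vectors from at most $\kappa$ Byzantine neighbors. It aggregates all the states it holds into a vector $v_i(t)$ and sets
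$$x_i(t+1)=\mathcal P_i(v_i(t)).\tag{1}$$

### B. Resilient Convex Combinations

Fix an agent and a time step. Write the states it holds as $x=(x_0,\dots,x_{d-1})$, where $x_0$ is its own. A set $\mathcal M\subseteq\{1,\dots,d-1\}$ is *admissible* if $|\mathcal M|\le\kappa$. These are the possible sets of Byzantine neighbors.

**Definition 1** ([1]). A *$(\gamma,\alpha)$-resilient convex combination* for $(x,\mathcal M)$ is a point $\sum_jw_jx_j$, where $w$ is a probability vector with $w(\mathcal M)=0$ and with at least $\gamma$ entries no smaller than $\alpha$.

### C. The Problem: Leakage at a Given Gain

A *rule* is a map $\Phi:(\mathbb R^n)^d\to\mathbb R^n$. It does not know $\mathcal M$.

**Definition 2.** A rule has *gain* at most $L$ if $|\Phi(x)-\Phi(x')|\le L\|x-x'\|$ for all $x,x'$. It has *leakage* at most $\varepsilon$ if, for every $x$ and every admissible $\mathcal M$, some $(\gamma,\alpha)$-resilient convex combination $v$ for $(x,\mathcal M)$ satisfies
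$$|\Phi(x)-v|\le\varepsilon\max_{j\notin\mathcal M}|x_j-x_0|.\tag{2}$$

The right side of (2) involves only normal states, so Byzantine inputs may be arbitrarily large. The problem is to determine $\varepsilon^\star(L)$, the infimum of the leakage over rules of gain at most $L$. We take $\gamma\ge2$, since $\Phi(x)=x_0$ settles $\gamma=1$.

## III. The Trade-off for the $(\gamma,\alpha)$-Resilient Convex Combination

### A. Main Result

Define
$$h_k=\max\Big\{\prod_{\ell=1}^k(a_\ell+1):\ a_\ell\in\mathbb Z_{\ge0},\ \sum_{\ell=1}^ka_\ell\le n\Big\}.\tag{3}$$
Splitting an entry $a\ge2$ into $a-1$ and $1$ increases the product. Hence, for $1\le k\le n$, a maximizer has positive entries with sum $n$, and
$$n+1=h_1<h_2<\dots<h_n=2^n.$$

**Theorem 1** *(Optimal leakage).* Let $\gamma\ge2$, $0<\alpha\le1/((n+1)d)$ and $1\le k\le n-1$. Suppose
$$h_k\kappa\le d-\gamma<h_{k+1}\kappa,$$
and put $\nu=\min\{\gamma-1,\ h_{k+1}\kappa-(d-\gamma)\}\ge1$. Then, for all $L\ge L_n$,
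$$\Big(\frac{\alpha\nu}{8h_{k+1}}\Big)^{k+1}L^{-k}\ \le\ \varepsilon^\star(L)\ \le\ C_n\big(\alpha\min\{\gamma,\kappa\}\big)^{k+1}L^{-k}.\tag{4}$$

**Remark 1.** If $d-\gamma\le(h_{k+1}-1)\kappa$, then $\nu\ge\frac12\min\{\gamma,\kappa\}$, and the two bounds agree up to a factor depending only on $n$. This covers the parameters of [1], namely
$$\gamma=d-(n+1)\kappa,\qquad \alpha^{-1}=(n+1)\Big(\tbinom{d-1}{n\kappa+1}+1\Big)\ge(n+1)d.$$
There $k=1$, so no Lipschitz rule meets the guarantee of [1, Theorem 1] exactly. For the leakage to decay faster than $1/L$, the agent must lower $\gamma$ to at most $d-h_2\kappa$, where $h_2=\lfloor(n+2)^2/4\rfloor$. $\square$

### B. A Graded Selection Principle

Let $(\mathcal T,\rho)$ be a pseudometric space with finite distances; distinct points may be at distance zero. Let $K(p)\subset\mathbb R^n$ be nonempty, compact and convex for each $p\in\mathcal T$. A *selection* on $S\subseteq\mathcal T$ is a map $f$ with $f(p)\in K(p)$ for all $p\in S$. We use the following published result.

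**Finiteness principle** ([13, Theorem 1.2]). If every subset of $\mathcal T$ with at most $2^n$ points has a $\lambda$-Lipschitz selection, where $\lambda>0$, then $\mathcal T$ has a $\Gamma_n\lambda$-Lipschitz selection. The constant $\Gamma_n$ depends only on $n$.

The next theorem describes what follows from a test on fewer points.

**Theorem 2** *(Graded selection principle).* Let $1\le k\le n$, and suppose $K(p)\subseteq R(p)\mathbb B$ for some function $R:\mathcal T\to[0,\infty)$. Suppose every subset of $\mathcal T$ with at most $h_k$ points has a $1$-Lipschitz selection. Then, for every $\Lambda\ge1$, there is an $A_n\Lambda$-Lipschitz map $f:\mathcal T\to\mathbb R^n$ with
$$\operatorname{dist}(f(p),K(p))\le A_n\Lambda^{-k}R(p)\qquad\text{for all }p\in\mathcal T.$$

The proof rounds all distances to $k$ scales. We first state an exact result for spaces that have only $k$ scales.

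A *$k$-level metric* on a finite set $S$ is specified by lengths $0<\lambda_1\le\dots\le\lambda_k$ and partitions $\Pi_0,\dots,\Pi_k$, each refining the next. The partition $\Pi_0$ consists of singletons, and $\Pi_k=\{S\}$. For $p\ne q$, the distance is $\sigma(p,q)=\lambda_\ell$, where $\ell$ is the first level at which $p$ and $q$ share a block.

**Lemma 1.** Let $\sigma$ be a $k$-level metric on $S$. If every subset with at most $h_k$ points has a selection that is $1$-Lipschitz for $\sigma$, then $S$ has one that is $2^{|S|}$-Lipschitz for $\sigma$.

The proof, given in the Appendix, adapts Shvartsman's method of applying Helly's theorem at a vertex with many branches [14]. The additional step is to count branches in a hierarchy of depth $k$, which produces the numbers (3).

**Proof of Theorem 2:** Put $J=2^n$ and $A=J2^J$. We show that on every $S\subseteq\mathcal T$ with $|S|\le J$ there is a $4A\Lambda$-Lipschitz map $f$ satisfying
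$$f(p)\in K(p)+A\Lambda^{-k}R(p)\mathbb B.\tag{5}$$
The finiteness principle, applied to the enlarged sets in (5), then proves the theorem.

*Step 1: Local scales.* For $p,q\in S$, let $\rho^*(p,q)$ be the minimum, over chains in $S$ from $p$ to $q$, of the longest step in the chain. Then $\rho^*\le\rho\le J\rho^*$, and $\rho^*$ satisfies the ultrametric inequality. Define
$$s(p)=\min_{q\in S}\max\{\rho^*(p,q),\,R(q)/\Lambda\}.$$
We have
$$s(p)\le R(p)/\Lambda,\qquad s(p)\le\max\{\rho^*(p,q),s(q)\}.$$
Using the second inequality in both directions shows that $\rho^*(p,q)<s(p)$ implies $s(q)=s(p)$. Thus $\rho^*(p,q)<s(p)$ defines an equivalence relation on $\{s>0\}$. Call its classes *cells*, and make each point with $s(p)=0$ a cell by itself. Points in different cells satisfy
$$\rho(p,q)\ge\rho^*(p,q)\ge\max\{s(p),s(q)\}.\tag{6}$$

If $s(p)=0$, some $q$ has $\rho(p,q)=0$ and $K(q)=\{0\}$. The hypothesis for $\{p,q\}$ gives $0\in K(p)$. We set $f(p)=0$.

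*Step 2: One cell.* Let $Q$ be a cell on which $s(\cdot)$ has the value $s>0$. Choose $p^*$ attaining the minimum in the definition of $s(p)$ for some $p\in Q$. Then $R(p^*)\le\Lambda s$, and $Q'=Q\cup\{p^*\}$ has $\rho^*$-diameter at most $s$.

For $\ell=1,\dots,k$, let $\Pi_\ell$ partition $Q'$ by the equivalence relation $\rho^*\le s\Lambda^{\ell-k}$, and put $\lambda_\ell=Js\Lambda^{\ell-k}$. The resulting $k$-level metric satisfies $\sigma\ge\rho$. Lemma 1 therefore gives a selection $g$ on $Q'$ such that
$$|g(p)-g(q)|\le As\Lambda^{\ell-k}\quad\text{whenever }p,q\text{ share a block of }\Pi_\ell.\tag{7}$$
Comparison with $p^*$ gives $|g|\le\Lambda s+As\le2A\Lambda s$ on $Q'$.

Choose a representative in each block of $\Pi_1$. For $p\in Q$, let $f(p)$ be the value of $g$ at the representative of the block of $p$. By (7),
$$|f(p)-g(p)|\le As\Lambda^{1-k}\le A\Lambda^{-k}R(p),$$
which proves (5).

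*Step 3: The Lipschitz bound.* Suppose distinct points $p,q$ of the same cell first share a block at level $\ell$. If $\ell=1$, then $f(p)=f(q)$. If $\ell\ge2$, then $\rho(p,q)>s\Lambda^{\ell-1-k}$, and the two representatives share a block of $\Pi_\ell$. Hence (7) gives $|f(p)-f(q)|\le A\Lambda\rho(p,q)$.

For points in different cells, (6) gives
$$|f(p)-f(q)|\le2A\Lambda\big(s(p)+s(q)\big)\le4A\Lambda\rho(p,q).\qquad\blacksquare$$

### C. A Rule with Small Leakage

**Lemma 2.** Let $1\le k\le n$, $0<\alpha\le1/((n+1)\max\{d,\kappa\})$ and $L\ge L_n$. Put $r=(h_k-1)\kappa$.

**a.** There is a rule $\Phi$ of gain at most $L$ with the following property. For every $x$ and admissible $\mathcal M$, inequality (2) holds with $\varepsilon=C_n(\alpha\kappa)^{k+1}L^{-k}$ and $v=\sum_jw_jx_j$. Here $w$ is a probability vector with $w(\mathcal M)=0$, $w_0\ge\alpha$, and $w_j\ge\alpha$ for all but at most $r$ indices outside $\mathcal M$.

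**b.** If $2\le\gamma\le d-h_k\kappa$, there is a rule with gain at most $L$ and leakage at most $C_n(\alpha\gamma)^{k+1}L^{-k}$.

**Proof:** In this proof $j$ ranges over $1,\dots,d-1$. Let $\mathcal T$ consist of the pairs $(z,\mathcal M)$ with $z\in(\mathbb R^n)^{d-1}$ and $\mathcal M$ admissible. Set
$$\rho\big((z,\mathcal M),(z',\mathcal M')\big)=\|z-z'\|,\qquad R(z,\mathcal M)=\max_{j\notin\mathcal M}|z_j|.$$
We use combinations with capped coefficients, as in zonoid trimming [15]:
$$K(z,\mathcal M)=\Big\{\frac1b\Big(\sum_j\omega_jz_j-c(z)\Big):\ \omega\in\Omega_{\mathcal M}\Big\}.$$
The number $b$, the map $c$ and the polytope $\Omega_{\mathcal M}$ are chosen separately for the two parts.

*Step 1: The sets for part a.* Let $b=(2^n+3\sqrt n)\kappa$. Let $\Omega_{\mathcal M}$ consist of the $\omega\in[0,1]^{d-1}$ that vanish on $\mathcal M$ and satisfy $\sum_{j\notin\mathcal M}(1-\omega_j)\le r$. Define $c(z)$ coordinatewise, by deleting the $\kappa$ largest and $\kappa$ smallest values and adding any that remain.

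Write $R=R(z,\mathcal M)$. In each coordinate, every retained value lies in $[-R,R]$. At most $\kappa$ retained values belong to $\mathcal M$, and at most $2\kappa$ values are deleted. Therefore
$$\Big|c(z)-\sum_{j\notin\mathcal M}z_j\Big|\le3\sqrt n\,\kappa R.$$
Since $r\le2^n\kappa$, it follows that $K(z,\mathcal M)\subseteq R\mathbb B$.

Given at most $h_k$ points of $\mathcal T$, let $\mathcal U$ be the union of their admissible sets. The indicator of the complement of $\mathcal U$ belongs to $\Omega_{\mathcal M}$ for each of these points. It gives the selection
$$\frac1b\Big(\sum_jz_j-c(z)-\sum_{j\in\mathcal U}z_j\Big).$$
Each coordinate of $\sum_jz_j-c(z)$ is a sum of at most $2\kappa$ order statistics, and $|\mathcal U|\le2^n\kappa$. The selection is therefore $1$-Lipschitz.

*Step 2: The sets for part b.* Let $b=\gamma$ and $c=0$. Let $\Omega_{\mathcal M}$ consist of the $\omega\in[0,1]^{d-1}$ that vanish on $\mathcal M$ and have sum $\gamma-1$. Again $K(z,\mathcal M)\subseteq R\mathbb B$. At least $\gamma-1$ indices lie outside $\mathcal U$, and the indicator of any $\gamma-1$ of them gives a $1$-Lipschitz selection.

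*Step 3: The rule.* In either case, apply Theorem 2 with
$$\Lambda=\frac{L}{4(n+1)\alpha bA_n}.$$
The product $\alpha b$ is bounded in terms of $n$, so $\Lambda\ge1$ when $L_n$ is large enough. The resulting map $f$ is independent of $\mathcal M$, because pairs with the same $z$ are at distance zero. Define
$$\Phi(x)=x_0+(n+1)\alpha\big(c(z)+bf(z)\big),\qquad z_j=x_j-x_0.\tag{8}$$
Since $c$ is $d\sqrt n$-Lipschitz, the gain is at most $1+2\sqrt n+L/2\le L$. For each admissible $\mathcal M$, there is an $\omega\in\Omega_{\mathcal M}$ such that $v=x_0+(n+1)\alpha\sum_j\omega_jz_j$ satisfies
$$|\Phi(x)-v|\le4^k\big((n+1)\alpha bA_n\big)^{k+1}L^{-k}R(z,\mathcal M).$$
This is the required error bound.

*Step 4: The weights.* Consider the polytope of vectors in $[0,1]^{d-1}$ that vanish on $\mathcal M$ and have the same values of $\sum_j\omega_j$ and $\sum_j\omega_jz_j$ as $\omega$. Replace $\omega$ by a vertex of this polytope. This leaves $v$ unchanged, and now at most $n+1$ entries lie strictly between $0$ and $1$.

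The entries below $1/(n+1)$ consequently have sum less than $1$. Hence at least $\lfloor\sum_j\omega_j\rfloor$ entries are at least $1/(n+1)$. This number is at least $d-1-|\mathcal M|-r$ in part a, and equals $\gamma-1$ in part b.

The weights of $v$ are $w_j=(n+1)\alpha\omega_j$ and $w_0=1-\sum_jw_j\ge1/d\ge\alpha$. They have the stated properties. $\blacksquare$

### D. Proof of Theorem 1

The lower bound rests on the following lemma, which is proved in the Appendix.

**Lemma 3.** Let $0\le k\le n-1$, $h=h_{k+1}$ and $0<\eta\le1$. Let $\mathcal I$ be a finite index set, and let $\mathcal G\subseteq\mathcal I$ have at most $h\kappa$ elements. Let $\Phi:(\mathbb R^n)^{\mathcal I}\to\mathbb R^n$ have gain at most $L$. Suppose that, whenever $\|x\|\le2$ and $\mathcal M\subseteq\mathcal G$ has at most $\kappa$ elements, some probability vector $w$ satisfies
$$w(\mathcal M)=0,\qquad w(\mathcal G)\ge\eta,\qquad\Big|\Phi(x)-\sum_jw_jx_j\Big|\le E.$$
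Then
$$E\ge\frac{\eta}{2h}\Big(\frac{\eta}{4h(L+1)}\Big)^k.$$
For $k=0$, no assumption on the gain is needed.

**Proof of Theorem 1:** In Lemma 2a, at least $d-|\mathcal M|-r\ge d-h_k\kappa\ge\gamma$ weights are at least $\alpha$. The better of the two rules in Lemma 2 thus gives the upper bound.

For the lower bound, let $\Phi$ have gain at most $L\ge1$ and leakage at most $\varepsilon$. Let $\mathcal G$ consist of $\min\{d-1,h_{k+1}\kappa\}$ indices other than $0$. Exactly $\gamma-\nu$ indices lie outside $\mathcal G$. Every weight vector in Definition 1 therefore has $w(\mathcal G)\ge\alpha\nu$.

For $\|x\|\le2$, the right side of (2) is at most $4\varepsilon$. Apply Lemma 3 with $\eta=\alpha\nu$ and $E=4\varepsilon$, and use $L+1\le2L$. $\blacksquare$

**Remark 2.** Outside the range of Theorem 1 there is no trade-off, and known tools suffice. If $d-\gamma<(n+1)\kappa$, the case $k=0$ of Lemma 3, which is a standard simplex argument, bounds the leakage of every rule away from zero. If $d-\gamma\ge2^n\kappa$, the finiteness principle can replace Theorem 2 in (8) and gives zero leakage. $\square$

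## IV. Resilient Constrained Consensus with Bounded Gain

### A. Main Result: Exact Convergence Despite Leakage

Fix $1\le k\le n$ and $r=(h_k-1)\kappa$. A *root* of a directed graph is an agent from which every agent can be reached.

**Assumption 1.** There are integers $B\ge1$ and $1\le\varphi\le m$, and a number $\mu\ge1$, such that the following hold.

**a.** *[Network redundancy]* Any $B$ consecutive steps include a *good* step $t$. This means that every graph obtained from $\mathbb G(t)$ by deleting at most $r$ incoming edges at each agent has at least $\varphi$ roots.

**b.** *[Constraint redundancy with an error bound]* For every set $\mathcal S$ of at least $\varphi$ normal agents and every $y\in\mathbb R^n$,
$$\operatorname{dist}(y,\mathcal X)\le\mu\max_{i\in\mathcal S}\operatorname{dist}(y,\mathcal X_i).$$

For $k=1$ we have $r=n\kappa$, and the networks of [1, Corollary 1] satisfy part a. Part b is stronger than the constraint redundancy of [1]. For polyhedra the two are equivalent, by Hoffman's bound [17]. Such error bounds are a usual hypothesis for exponential rates even without attacks [16].

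**Theorem 3** *(Constrained consensus).* Suppose Assumption 1 holds, and put
$$\alpha=\frac1{(n+1)(m+\kappa)},\qquad T=Bm,\qquad\tau=\frac{\alpha^T}{16T^2(\mu+2)^2}.$$
Let every agent compute $v_i(t)$ by the rule of Lemma 2a, with
$$L\ge\max\big\{L_n,\ (48TC_n/\tau)^{1/k}\big\}.$$
Then, under every attack, update (1) drives all normal states exponentially fast to a common point of $\mathcal X$.

**Proof:** By Lemma 2a, the run satisfies
$$x_i(t+1)=\mathcal P_i\Big(\sum_jw_{ij}(t)x_j(t)+e_i(t)\Big),\qquad|e_i(t)|\le\varepsilon\max_j|x_j(t)-x_i(t)|,$$
where $j$ ranges over normal agents and $\varepsilon=\tau/(48T)$. The weights are row stochastic, and $w_{ii}(t)\ge\alpha$. At a good step, the edges of weight at least $\alpha$ form a graph with at least $\varphi$ roots.

Let $V(t)=\min_{z\in\mathcal X}\max_i|x_i(t)-z|$. We prove that
$$V(t+T)\le(1-\tau/12)V(t).\tag{9}$$
If $V(t)=0$, the states never move again. Otherwise, shift time, translate and rescale so that $t=0$, $V(0)=1$, and the minimum is attained at $z=0$.

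*Step 1: A comparison run.* Using the same weights, define
$$y_i(0)=x_i(0),\qquad u_i(t)=\sum_jw_{ij}(t)y_j(t),\qquad y_i(t+1)=\mathcal P_i(u_i(t)).$$
Put $g_i(t)=1-|y_i(t)|^2$. The variance identity and the projection inequality give
$$g_i(t+1)\ge\sum_jw_{ij}(t)\big(g_j(t)+|y_j(t)-u_i(t)|^2\big)+|u_i(t)-y_i(t+1)|^2.\tag{10}$$
In particular, all $g_i(t)$ are nonnegative.

*Step 2: Influence sets.* Let $\mathcal A_i(T)=\{i\}$. Let $\mathcal A_i(t)$ consist of those $j$ with $w_{lj}(t)\ge\alpha$ for some $l\in\mathcal A_i(t+1)$. These sets can only grow as $t$ decreases. At a good step, a set that misses a root grows strictly.

A set with fewer than $\varphi$ elements misses a root, and so does at least one of any two disjoint sets. There are at least $m-1$ good steps among $1,\dots,T-1$. Hence every $\mathcal A_i(1)$ has at least $\varphi$ elements, and any two of these sets intersect.

*Step 3: Contraction.* Call agent $i$ *outer* if $g_i(T)\le\tau$. For such an agent and any $j\in\mathcal A_i(1)$, apply (10) backward along a chain of weights at least $\alpha$ from $j$ to $i$. Each averaging step and each projection step on the chain has length at most $\sqrt{\tau\alpha^{-T}}$. Thus
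$$|y_j(1)-y_i(T)|\le\delta:=2T\sqrt{\tau\alpha^{-T}}=\frac1{2(\mu+2)}.$$
Since $y_j(1)\in\mathcal X_j$, Assumption 1b gives $\operatorname{dist}(y_i(T),\mathcal X)\le\mu\delta$. By Step 2, any two outer agents are within $2\delta$ of each other at time $T$.

Let $z'$ be the projection onto $\mathcal X$ of $y_i(T)$ for some outer agent $i$, or let $z'=0$ if there is none. Then $|z'|\le1$, and every outer agent is within $1/2$ of $z'$. Consider the point $(\tau/3)z'\in\mathcal X$. Its distance to an outer agent is at most $1-\tau/3+\tau/6$. Its distance to any other agent is at most $\sqrt{1-\tau}+\tau/3$. Both bounds are at most $1-\tau/6$.

*Step 4: The leakage.* Put $\Delta(t)=\max_i|x_i(t)-y_i(t)|$. Projections are nonexpansive, so
$$\Delta(t+1)\le\Delta(t)+2\varepsilon(1+\Delta(t)).$$
For $t\le T$, this gives $\Delta(t)\le(1+2\varepsilon)^T-1\le4\varepsilon T=\tau/12$. This proves (9).

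Finally, return to the original coordinates and let $z_p\in\mathcal X$ attain $V(pT)$. From time $pT$ to time $(p+1)T$, all states lie within $2V(pT)$ of $z_p$. Hence $|z_{p+1}-z_p|\le3V(pT)$. By (9), the points $z_p$ and all states converge exponentially to one point of $\mathcal X$. $\blacksquare$

For fixed $n,m,\kappa$ and $B$, a gain of order $\mu^{2/k}$ thus suffices. We do not claim that this gain is necessary for convergence.

### B. Special Case: Unconstrained Agreement Without a Trusted State

In the setting of [4], a rule receives $N$ vectors, any $\kappa$ of which may be Byzantine. Let $\varepsilon^\circ(L)$ be the infimum of those $\varepsilon$ for which some rule $\Psi$ of gain at most $L$ satisfies
$$\operatorname{dist}\big(\Psi(x),\mathcal H\{x_j:j\notin\mathcal M\}\big)\le\varepsilon\operatorname{diam}\{x_j:j\notin\mathcal M\}$$
for all $x$ and all $\mathcal M$ with $|\mathcal M|\le\kappa$.

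**Corollary 1.** If $1\le k\le n-1$ and $h_k\kappa<N\le h_{k+1}\kappa$, then for $L\ge L_n$,
$$(8h_{k+1})^{-(k+1)}L^{-k}\le\varepsilon^\circ(L)\le C_nL^{-k}.$$

**Proof:** For the lower bound, use Lemma 3 with $\mathcal G=\mathcal I$, $\eta=1$ and $E=4\varepsilon$.

For the upper bound, take $K(z,\mathcal M)=\mathcal H\{z_j:j\notin\mathcal M\}$, with $\rho$ and $R$ as in Lemma 2. Any $h_k$ of the sets $\mathcal M$ miss a common index $j$, and $z_j$ is then a $1$-Lipschitz selection. Let $f$ be given by Theorem 2. As before, it depends only on $z$.

Let $c(x)$ be the coordinatewise $(\kappa+1)$-st smallest value. This map is $\sqrt n$-Lipschitz. Since $N>2\kappa$, each of its coordinates lies between two normal values. Its distance to each normal state is therefore at most $\sqrt n$ times the normal diameter. Set
$$\Psi(x)=c(x)+f\big((x_j-c(x))_j\big),$$
and take $\Lambda$ to be a small multiple of $L$, depending only on $n$. $\blacksquare$

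**Remark 3.** The lower bound also applies to deterministic agreement protocols among $N$ agents, with any memory and any number of rounds. The agreed value in the attack-free run is a rule $\Psi$ of the initial states, and $L$ refers to this map. Byzantine agents can reproduce that run by lying only about their initial states. $\square$

**Remark 4** *(Sharpness of Theorem 2).* Let $0\le k\le n-1$, $\kappa=1$ and $N=h_{k+1}$. The sets in the last proof have $1$-Lipschitz selections on every subset with at most $h_{k+1}-1$ points. Yet Lemma 3 forces an error of order at least $L^{-k}$. Hence the number $h_k$ in Theorem 2 cannot be lowered, and for $k<n$ the exponent cannot be raised. $\square$

## V. Examples

### A. The Obstruction in the Plane

Take $n=2$, $\kappa=1$ and $N=4$ in Corollary 1. For $\theta>0$, consider
$$x=\big((-1,0),(-1,0),(1,\theta),(1,-\theta)\big),\qquad x'=\big((-1,\theta),(-1,-\theta),(1,0),(1,0)\big).$$
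These inputs are at distance $\theta$. The only point in all four three-point hulls is $(-1,0)$ for $x$, and it is $(1,0)$ for $x'$. A rule with error much smaller than $\theta$ must therefore have gain of order at least $1/\theta$. The proof of Lemma 3 repeats such a splitting at $k$ successively finer scales, using simplices in place of pairs.

### B. The Thresholds

The thresholds (3) in some small dimensions are as follows.

| $n$ | $h_1,\dots,h_n$ |
|---|---|
| 2 | 3, 4 |
| 3 | 4, 6, 8 |
| 4 | 5, 9, 12, 16 |
| 6 | 7, 16, 27, 36, 48, 64 |

For instance, let $n=4$, $\kappa=2$, $d=40$ and $\alpha=1/200$. The value of $\gamma$ obtained in [1] is $30$. Theorem 1 and Remark 2 give the following behavior as $L\to\infty$.

| $\gamma$ | 31–38 | 23–30 | 17–22 | 9–16 | 2–8 |
|---|---|---|---|---|---|
| $\varepsilon^\star(L)$ | bounded away from $0$ | $\Theta(L^{-1})$ | $\Theta(L^{-2})$ | $\Theta(L^{-3})$ | $0$ |

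## VI. Conclusion

For $n\ge2$, $\gamma\ge2$ and $\alpha\le1/((n+1)d)$, we determined how fast the leakage of a resilient convex combination can decay with its gain. The exponent is governed by the numbers $h_k$, which run from Helly's number $n+1$ to the finiteness number $2^n$. Under Assumption 1, sufficiently small leakage is compatible with exact constrained consensus.

Two limitations remain. The constant $C_n$ produced by the proof is very large, and its best value is not determined. The rules are obtained from an existence theorem, and their efficient evaluation is left open.

## Appendix

### Proof of Lemma 1

We use induction on $|S|$. The case $|S|\le h_k$ is the hypothesis, so suppose $|S|>h_k$. Restricting $\sigma$ to a nonempty subset gives a $k$-level metric. By induction, every proper subset has a $D$-Lipschitz selection, where $D=2^{|S|-1}$.

*A partition into many pieces.* Put $S_k=S$. For $\ell=k,\dots,1$, suppose $S_\ell$ contains $a_\ell+1$ blocks of $\Pi_{\ell-1}$, and let $S_{\ell-1}$ be a largest one. Then $S_0$ is a singleton $\{p_0\}$, and
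$$h_k<|S|\le\prod_{\ell=1}^k(a_\ell+1).$$
By (3), $\sum_\ell a_\ell\ge n+1$.

The blocks not chosen at these steps, together with $\{p_0\}$, partition $S$ into at least $n+2$ *pieces*. Put $\lambda(Q)=\lambda_\ell$ for a piece $Q$ left at step $\ell$, and put $\lambda(\{p_0\})=0$. The definition of $\sigma$ gives two facts:

- Each piece $Q$ has diameter at most $\lambda(Q)$.
- Points in distinct pieces $Q,Q'$ are at distance exactly $\max\{\lambda(Q),\lambda(Q')\}$.

*An application of Helly's theorem.* For each piece $Q$, let $Y_Q$ be the set of $y\in\mathbb R^n$ for which some $D$-Lipschitz selection $g$ on $Q$ satisfies
$$|g(p)-y|\le D\lambda(Q)\qquad\text{for all }p\in Q.$$
The conditions on $(g,y)$ are convex, so $Y_Q$ is convex.

Take any $n+1$ pieces. Their union is a proper subset of $S$, so it has a $D$-Lipschitz selection $g$. Among these pieces choose one with the least $\lambda(Q)$, and take a point $q$ in it. By the two facts, $g(q)$ lies in $Y_Q$ for all $n+1$ pieces. Helly's theorem now gives a point $y$ that lies in every $Y_Q$.

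*Gluing.* On each piece, choose a selection witnessing $y\in Y_Q$, and combine these into one selection $g$ on $S$. It is $D$-Lipschitz on each piece. For $p\in Q$ and $q\in Q'$ with $Q\ne Q'$,
$$|g(p)-g(q)|\le D\big(\lambda(Q)+\lambda(Q')\big)\le2D\,\sigma(p,q).$$
Since $2D=2^{|S|}$, the induction is complete. $\blacksquare$

### Proof of Lemma 3

A single level of the construction is a version of the simplex argument of [4]. Widely separated scales also occur in the known examples showing that the finiteness number $2^n$ is optimal [14].

*The inputs.* Choose positive integers $a_1,\dots,a_{k+1}$ with sum $n$ and $\prod_i(a_i+1)=h$. Decompose $\mathbb R^n$ into orthogonal subspaces of these dimensions. In the $i$-th subspace, let $e_{i,0},\dots,e_{i,a_i}$ be the unit vertices of a regular simplex. They sum to zero, and distinct ones have inner product $-1/a_i$.

A *word* is a sequence $u=u_1\cdots u_\ell$ with $0\le\ell\le k+1$ and $u_i\in\{0,\dots,a_i\}$. It is *full* if $\ell=k+1$. There are $h$ full words. Partition $\mathcal G$ into sets $\mathcal G_v$ of size at most $\kappa$, possibly empty, indexed by the full words $v$. For any word $u$, let $\mathcal G_u$ be the union of the $\mathcal G_v$ over the full words extending $u$.

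Put $\theta=\eta/(4h(L+1))\le1/2$. For a word $u$ of length $\ell\le k$, define an input $x^u$ by
$$x_j^u=\sum_{i=1}^{\ell+1}\theta^{\,i-1}\sum_{c=0}^{a_i}\mathbf 1\big[j\in\mathcal G_{u_1\cdots u_{i-1}c}\big]\,e_{i,c}.$$
Thus each new letter selects a group and splits it, at a smaller scale, in a new subspace. We have $\|x^u\|\le2$.

*Transferring the weights.* For a full word $v$, let $v^-$ consist of its first $k$ letters. Let $w^v$ be a probability vector supplied by the hypothesis for the input $x^{v^-}$ and the set $\mathcal M=\mathcal G_v$.

If $u$ is a prefix of $v$ of length $\ell\le k$, then $\|x^u-x^{v^-}\|\le2\theta^{\ell+1}$. Consequently,
$$\Big|\Phi(x^u)-\sum_jw_j^vx_j^u\Big|\le E+2(L+1)\theta^{\ell+1}\le\xi\theta^\ell,\qquad\xi:=E\theta^{-k}+\frac{\eta}{2h}.\tag{11}$$
For $k=0$ there is only one input, which does not depend on $\theta$. In that case (11) holds with $\xi=E+\eta/(2h)$, without any assumption on the gain.

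*A recursion.* Let $\psi(u)$ be the least value of $w^v(\mathcal G_u)$ over the full words $v$ extending $u$. Then $\psi(v)=0$ for full words, and $\psi(\varnothing)\ge\eta$ for the empty word.

Fix a word $u$ of length $\ell\le k$, and write $a=a_{\ell+1}$ and $e_c=e_{\ell+1,c}$. For a letter $c$, let $w=w^v$ attain $\psi(uc)$. Since $w(\mathcal G_u)\ge\psi(u)$,
$$\Big\langle\sum_jw_jx_j^u,\,e_c\Big\rangle=\frac{\theta^\ell}{a}\big((a+1)w(\mathcal G_{uc})-w(\mathcal G_u)\big)\le\frac{\theta^\ell}{a}\big((a+1)\psi(uc)-\psi(u)\big).$$
Together with (11), this gives
$$\langle\Phi(x^u),e_c\rangle\le\frac{\theta^\ell}{a}\big((a+1)\psi(uc)-\psi(u)+a\xi\big).$$
The left sides sum to zero over $c=0,\dots,a$. Hence $\psi(u)\le\sum_c\psi(uc)+a\xi$, which is equivalent to
$$\psi(u)+\xi\le\sum_{c=0}^a\big(\psi(uc)+\xi\big).$$

Iterating from the empty word to the $h$ full words gives $\eta+\xi\le h\xi$. In particular, $\xi\ge\eta/h$. By the definition of $\xi$, we obtain $E\ge\eta\theta^k/(2h)$. $\blacksquare$

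## References

[1] X. Wang, S. Mou, and S. Sundaram, "Resilience for distributed consensus with constraints," *IEEE Trans. Autom. Control*, vol. 70, no. 10, 2025. Statement numbers refer to arXiv:2206.05662.

[2] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, vol. 55, no. 4, 2010.

[3] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 4, 2013.

[4] H. Mendes, M. Herlihy, N. Vaidya, and V. K. Garg, "Multidimensional agreement in Byzantine systems," *Distrib. Comput.*, vol. 28, no. 6, 2015.

[5] N. H. Vaidya, "Iterative Byzantine vector consensus in incomplete graphs," in *Proc. ICDCN*, 2014.

[6] M. Shabbir, J. Li, W. Abbas, and X. Koutsoukos, "Resilient vector consensus in multi-agent networks using centerpoints," in *Proc. American Control Conf.*, 2020.

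[7] J. Zhu, Y. Lin, A. Velasquez, and J. Liu, "Resilient distributed optimization," arXiv:2209.13095, 2022.

[8] J. Zhu, Y. Lin, A. Velasquez, and J. Liu, "Resilient constrained consensus over complete graphs via feasibility redundancy," in *Proc. American Control Conf.*, 2022.

[9] Z. Xiang and N. H. Vaidya, "Relaxed Byzantine vector consensus," arXiv:1601.08067, 2016.

[10] W. Abbas, M. Shabbir, J. Li, and X. Koutsoukos, "Interplay between resilience and accuracy in resilient vector consensus in multi-agent networks," arXiv:2009.02417, 2020.

[11] M. Cambus, D. Melnyk, T. Milentijević, and S. Schmid, "Practical validity conditions for Byzantine-tolerant federated learning," arXiv:2605.15887, 2026.

[12] S. Durocher and D. Kirkpatrick, "The projection median of a set of points," *Comput. Geom.*, vol. 42, 2009.

[13] C. Fefferman and P. Shvartsman, "Sharp finiteness principles for Lipschitz selections," *Geom. Funct. Anal.*, vol. 28, 2018. Statement numbers refer to arXiv:1801.00325.

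[14] P. Shvartsman, "Lipschitz selections of set-valued mappings and Helly's theorem," *J. Geom. Anal.*, vol. 12, 2002.

[15] G. Koshevoy and K. Mosler, "Zonoid trimming for multivariate distributions," *Ann. Statist.*, vol. 25, 1997.

[16] A. Nedić and J. Liu, "On convergence rate of weighted-averaging dynamics for consensus problems," *IEEE Trans. Autom. Control*, vol. 62, no. 2, 2017.

[17] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, no. 4, 1952.
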